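\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}

\title[Optimal Lockdown via Kolmogorov's Kernel]{Solving a Stochastic Lockdown Problem by Kolmogorov's Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a simpler proof, and a correction, of the main theorem of Federico and Ferrari on optimal lockdown in an SIR model with a controlled diffusive transmission rate. A change of variables turns the linear part of the Hamilton-Jacobi-Bellman equation into Kolmogorov's operator, so that regularity follows from an explicit Gaussian integral. Under the original assumptions, and for every positive discount rate, we show that the value function and its derivative in the transmission rate are of class $C^1$, that the equation holds classically, and that a feedback minimizing the Hamiltonian is optimal whenever the closed-loop system has a strong solution. The original theorem also asserts $C^2$ regularity in all three variables. We prove this when the Hamiltonian has a locally Lipschitz gradient, as in the original case study, and we show by an example with linear costs that it is false in general.
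\end{abstract}

\maketitle

{\textbf{Keywords}}: SIR model; optimal stochastic control; Kolmogorov operator; classical solution.

\smallskip

{\textbf{MSC2020 subject classification}}: 93E20, 49L12, 35K70, 92D30.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}
\label{sec:intro}

A government that imposes a lockdown can steer the transmission rate of a disease, but cannot fix it. Federico and Ferrari \cite{FF} model this by an SIR system in which the transmission rate is a diffusion whose drift is controlled at a cost. The minimal expected cost $V(x,y,z)$ depends on the fractions $x$ of susceptible and $y$ of infected individuals and on the transmission rate $z$. Noise acts on $z$ alone, so the Hamilton-Jacobi-Bellman (HJB) equation is degenerate. The main result of \cite{FF}, Theorem 3.3, states that $V$ is nevertheless a classical solution of class $C^2$, and that it yields an optimal feedback control.

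The proof in \cite{FF} first obtains a continuous derivative $V_z$ from semiconcavity and a lemma of convex analysis. It then treats the HJB equation as a linear one, verifies H\"ormander's bracket condition, invokes density estimates from Malliavin calculus, and identifies the resulting solution with $V$ by a uniqueness theorem for viscosity solutions. Among later works, the closest is \cite{FFR}, which extends the first step to general degenerate HJB equations and refers to \cite{FF} for the passage to a classical solution. We also mention \cite{Calvia}, where the value function of a deterministic lockdown problem is shown to be a viscosity solution, Lipschitz continuous if the discount rate is large.

In this paper we replace this machinery by a computation. In the variables $\tau=(1-x-y)/\alpha$ and $u=-\log x$, with $\alpha$ the recovery rate, the linear part of the HJB equation is a positive multiple of
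$$\partial_\tau+z\,\partial_u+a\,\partial_{zz},\qquad a>0 \text{ smooth}.$$
For constant $a$, this is the generator of time, Brownian motion and its integral. Dynkin's formula for that Gaussian process shows that $V$ and $V_z$ are slightly more regular than the nonlinear term of the equation, which is itself a locally Lipschitz function of $V_z$. Using this twice gives a classical solution. We need no semiconcavity, Lie brackets, Malliavin calculus or uniqueness theorem, and we quote no regularity theorem for partial differential equations.

One clause of \cite[Theorem 3.3]{FF} cannot be kept as printed. Under the assumptions of \cite{FF} we prove that $V,V_z\in C^1$, that $V$ solves the HJB equation classically, and that the feedback control is optimal if the closed-loop system has a strong solution. This is the whole theorem, except for the existence and continuity of $V_{xx},V_{xy},V_{yy}$, which appear neither in the equation nor in the feedback. We obtain these too when the Hamiltonian has a locally Lipschitz gradient, which covers the case study of \cite{FF}. Without an additional hypothesis, \emph{the assertion $V\in C^2$ is false}: we give a counterexample with linear costs.\footnote{The gap is in Step 1 of the proof in \cite{FF}, where the resolvent of a bounded continuous function is differentiated twice under the integral sign. The bounds on the second derivatives of the transition density are not integrable at time zero.}

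Several ingredients are borrowed. The plan of finding $V_z$ first and then reading the equation as a linear one comes from \cite{FF}. Taking the recovered fraction as independent variable goes back to Kermack and McKendrick \cite{KM}, and the Gaussian kernel is due to Kolmogorov \cite{Kolmogorov}. Freezing a coefficient and bootstrapping a representation formula is a classical method, used for a nonlinear equation of Kolmogorov type in \cite{CPP}. Estimates like our Proposition \ref{prop:gain} belong to a well-developed linear theory (see \cite{Lunardi,Manfredini,RS}). Our contribution is the reduction of the lockdown problem to a case of that theory which can be proved by hand, a Lipschitz estimate valid for every discount rate, and the counterexample.

Section \ref{sec:setting} recalls the model and Section \ref{sec:main} proves the main theorem. Section \ref{sec:cases} treats quadratic and linear costs, and Section \ref{sec:concl} concludes. Two elementary estimates are proved in Appendix \ref{sec:app}.

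%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Problem Formulation}
\label{sec:setting}

\subsection{The Controlled SIR Model}

Let $W$ be a one-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Fix $\alpha>0$, $L\geq0$ and an open interval $\mathcal I\subseteq(0,\infty)$, and let $\mathcal A$ be the set of progressively measurable processes with values in $[0,L]$. Given $\xi\in\mathcal A$ and a point $\q=(x,y,z)$ of
$$\cO:=\{(x,y,z):\ x>0,\ y>0,\ x+y<1,\ z\in\mathcal I\},$$
the state $\mathbf Q_t=(S_t,I_t,\beta_t)$ solves
\begin{equation}
\label{eq:state}
\begin{cases}
\d S_t=-\beta_tS_tI_t\,\d t, & S_0=x,\\
\d I_t=(\beta_tS_t-\alpha)I_t\,\d t, & I_0=y,\\
\d\beta_t=b(\beta_t,\xi_t)\,\d t+\sigma(\beta_t)\,\d W_t,\quad & \beta_0=z.
\end{cases}
\end{equation}
In particular, $\beta$ does not depend on $\x:=(x,y)$, and
\begin{equation}
\label{eq:SI}
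S_t=x\,e^{-\int_0^t\beta_sI_s\d s},\qquad I_t=y\,e^{-\alpha t+\int_0^t\beta_sS_s\d s}.
\end{equation}

\subsection{The Planner's Problem}

For a discount rate $\lambda>0$ and a running cost $C$, the value function is
\begin{equation}
\label{eq:V}
V(\q):=\inf_{\xi\in\mathcal A}\E\bigg[\int_0^\infty e^{-\lambda t}C(I_t,\xi_t)\,\d t\bigg],\qquad\q\in\cO.
\end{equation}
The following conditions are in force throughout.

\begin{assumption}
\label{ass}
\hspace{10cm}
\begin{itemize}
\item[(i)] For all $z\in\mathcal I$ and $\xi\in\mathcal A$, the equation for $\beta$ has a unique strong solution, which stays in $\mathcal I$.
\item[(ii)] $b:\mathcal I\times[0,L]\to\R$ is Borel, $\sigma:\mathcal I\to(0,\infty)$ is $C^\infty$, and $C:[0,1]\times[0,L]\to[0,\infty)$ is continuous.
\item[(iii)] For some $K_0>0$, the functions $b$, $\sigma$ and $C$ are bounded by $K_0$ and are $K_0$-Lipschitz in their first argument.
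\end{itemize}
\end{assumption}

These conditions follow from Assumptions 2.1 and 2.4 of \cite{FF}. The convexity, monotonicity and semiconcavity of $C$ required there will not be used. Since $S$ and $I$ are positive and $S+I$ decreases, the state never leaves $\cO$. Also, $0\le V\le K_0/\lambda$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Solution to the Planner's Problem}
\label{sec:main}

Set
$$\cL\varphi:=xyz(\varphi_y-\varphi_x)-\alpha y\varphi_y+\tfrac12\sigma^2(z)\varphi_{zz},\qquad C^\star(y,z,p):=\inf_{\xi\in[0,L]}\big(C(y,\xi)+b(z,\xi)p\big).$$
By Assumption \ref{ass}-(iii), the Hamiltonian $C^\star$ is locally Lipschitz and $|C^\star|\le K_0(1+|p|)$. The HJB equation is
\begin{equation}
\label{eq:HJB}
\lambda v=\cL v+C^\star(y,z,v_z)\qquad\text{on }\cO.
\end{equation}
A continuous function $v$ is a viscosity solution if, for each $\varphi\in C^2$, the inequality $\lambda v\le\cL\varphi+C^\star(y,z,\varphi_z)$ holds at the local maxima of $v-\varphi$, and the opposite one at the local minima.

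For noninteger $\theta>0$, we write $C^\theta$ for the functions whose derivatives of order $\lfloor\theta\rfloor$ are H\"older continuous with exponent $\theta-\lfloor\theta\rfloor$, and $\|\cdot\|_\theta$ for the usual norm. For integer $m$, $\|\cdot\|_m$ is the $C^m$ norm. The letter $K$ denotes a constant that may change from line to line. Besides basic stochastic calculus, we use three general facts.

\begin{itemize}
\item[(F1)] \emph{Dynamic programming} \cite[Sections 3.3 and 4.3]{Pham}. Suppose that the coefficients and the running cost of a controlled diffusion in $\R^d$ are bounded and are Lipschitz in the state, uniformly in the control. Then, for any positive discount rate, the value function is a continuous viscosity solution of its HJB equation.\footnote{In \cite{Pham} the discount rate is taken large to make unbounded costs integrable. For bounded costs this is unnecessary. Continuity follows from the usual estimates on $[0,T]$, the remaining cost being $O(e^{-\lambda T})$.}

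\item[(F2)] \emph{Linear viscosity inequalities hold in distributions} \cite[Theorem 1]{Ishii}. Let $v,F$ be continuous on an open subset of $\cO$. If, for each $\varphi\in C^2$, one has $\cL\varphi\ge F$ at the local maxima of $v-\varphi$, then $\cL v\geq F$ in distributions. The same holds with minima and reversed inequalities.\footnote{We only need locally Lipschitz $v$, for which the standard proof is brief. The sup-convolution $v^\varepsilon$ is semiconvex and keeps the local Lipschitz bound of $v$. By Alexandrov's theorem it has a second-order jet at almost every point, and this is a superjet of $v$ at a point at distance $O(\varepsilon)$. Since $\sigma^{-2}\cL$ has a constant second-order coefficient, $\sigma^{-2}\cL v^\varepsilon\ge\sigma^{-2}F-o(1)$ a.e., locally uniformly. This also holds in distributions, as the singular part of $v^\varepsilon_{zz}$ is nonnegative. Now let $\varepsilon\downarrow0$.}

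\item[(F3)] \emph{Interpolation} \cite[Theorem A.5]{Hormander}. On a ball, if $0<\theta<\theta'<m$ and $\mu:=\frac{\theta'-\theta}{m-\theta}$, then $\|f\|_{\theta'}\le K\|f\|_\theta^{1-\mu}\|f\|_m^\mu$.
\end{itemize}

The first two propositions provide the little regularity needed to start.

\begin{proposition}
\label{prop:Lip}
$V$ is a locally Lipschitz viscosity solution of \eqref{eq:HJB}.
\end{proposition}

\begin{proof}
\emph{Step 1: viscosity property.} Replace $\beta_t$ by $\beta_t\wedge n$ in the first two lines of \eqref{eq:state}. The coefficients become bounded and Lipschitz on $\cO$, and extend as such to $\R^3$. By (F1), the corresponding value function $V_n$ is a continuous viscosity solution of \eqref{eq:HJB} on $\cO\cap\{z<n\}$. For every $T>0$,
$$|V-V_n|\le\frac{K_0}{\lambda}\Big(e^{-\lambda T}+\sup_{\xi\in\mathcal A}\P\big(\sup_{t\le T}\beta_t\ge n\big)\Big),\qquad\E\Big[\sup_{t\le T}\beta_t\Big]\le z+K_0(T+2\sqrt T).$$
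Thus $V_n\to V$ locally uniformly, and $V$ is a continuous viscosity solution.

\emph{Step 2: the variables $\x=(x,y)$.} Lemma \ref{lem:flow} gives $\E|D_{\x}I_t|\le e^{K(1+t)^{3/4}}$, uniformly in $\xi$ and locally uniformly in $\q$. This bound is integrable against $e^{-\lambda t}$, and $C$ is Lipschitz in $y$. Hence $V$ is locally Lipschitz in $\x$, locally uniformly in $z$.

\emph{Step 3: the variable $z$.} On a cylinder $D=\{|\x-\x_0|\le\delta,\ |z-z_0|\le\delta\}\subset\cO$ consider, for $\varepsilon>0$, the barrier
$$\Phi(\x,z):=V(\x_0,z_0)+M_1\sqrt{|\x-\x_0|^2+\varepsilon}+M_2\big(1-e^{-\nu|z-z_0|}\big).$$
Take $M_1$ larger than $K_0/(\lambda\delta)$ and than the Lipschitz constant of Step 2, and take $\nu$ with $\frac12\sigma^2\nu\ge K_0+1$ on $D$. If $M_2$ is large, independently of $\varepsilon$, then $V\le\Phi$ on $\partial D$ and on $D\cap\{z=z_0\}$, while on the rest of $D$
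$$\cL\Phi+C^\star(y,z,\Phi_z)\le KM_1+K_0-M_2\nu e^{-\nu\delta}<0\le\lambda V.$$
By Step 1, $V-\Phi$ has no local maximum there. So $V\le\Phi$ on $D$, and letting $\varepsilon\downarrow0$ gives $V(\x_0,z)-V(\x_0,z_0)\le M_2\nu|z-z_0|$. The constants are locally uniform in $(\x_0,z_0)$, so $z$ and $z_0$ can be exchanged.
\end{proof}

\begin{proposition}
\label{prop:Vz}
One has $V_{zz}\in L^\infty_\loc(\cO)$, $V_z\in C^{1/2}_\loc(\cO)$, and
\begin{equation}
\label{eq:ae}
\cL V=F:=\lambda V-C^\star(y,z,V_z)\qquad\text{a.e.\ on }\cO.
\end{equation}
\end{proposition}

\begin{proof}
We argue locally. At an extremum of $V-\varphi$, the Lipschitz constant of $V$ bounds $|\varphi_z|$. Hence $-K\le\cL V\le K$ in the viscosity sense and, by (F2), in distributions. As $V_x$ and $V_y$ are bounded and $\sigma>0$, the distribution $V_{zz}$ is a bounded function. Since $V$ is continuous, it follows that $V_z$ exists everywhere and is Lipschitz in $z$. Comparing $V_z$ with the difference quotient of step $h$ gives
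$$|V_z(\x,z)-V_z(\x',z)|\le K\big(h+|\x-\x'|/h\big),$$
and the choice $h=|\x-\x'|^{1/2}$ shows that $V_z\in C^{1/2}_\loc$. Now $F$ is continuous, and $\varphi_z=V_z$ at the extrema of $V-\varphi$. A second application of (F2) yields \eqref{eq:ae}.
\end{proof}

The next result is the core of the argument.

\begin{proposition}
\label{prop:gain}
Let $0<\theta<\theta'<\theta+\frac13$, with $\theta,\theta'$ not integers. Let $w$ be locally Lipschitz on $\cO$, with $w_{zz}\in L^\infty_\loc$. If $w$, $w_z$ and (a version of) $\cL w$ belong to $C^\theta_\loc$, then $w,w_z\in C^{\theta'}_\loc$, with local bounds in terms of the local $C^\theta$ norms of those three functions.
\end{proposition}

\begin{proof}
\emph{Step 1: change of variables.} In the coordinates $\q=(\tau,u,z)$, where $\tau=(1-x-y)/\alpha$ and $u=-\log x$, the chain rule gives
$$\cL=y\,\cK,\qquad\cK:=\partial_\tau+z\,\partial_u+a\,\partial_{zz},\qquad a:=\frac{\sigma^2(z)}{2y}.$$
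For a smooth cutoff $\chi$, the function $\cK(\chi w)=\chi\cK w+2a\chi_zw_z+w\cK\chi$ is in $C^\theta$. We may therefore assume that $w$ has compact support in an open ball $B$ of diameter less than one, whose closure lies in the domain. We modify $a$ away from $\overline B$ so that it is smooth on $\R^3$ and constant outside a compact set.

\emph{Step 2: a constant coefficient.} For $c>0$, the operator $\cK_c:=\partial_\tau+z\partial_u+c\,\partial_{zz}$ generates the process
$$s\mapsto\Big(\tau+s,\ \ u+sz+\sqrt{2c}\int_0^sW_t\,\d t,\ \ z+\sqrt{2c}\,W_s\Big).$$
By Brownian scaling, its position at time $s=r^2$ has the law of
\begin{equation}
\label{eq:qr}
\q_{r,\eta}:=(\tau+r^2,\ u+r^2z+r^3\eta_1,\ z+r\eta_2),
\end{equation}
where $\eta\in\R^2$ has density $g_c(\eta)=\frac{\sqrt3}{2\pi c}\,e^{-(3\eta_1^2-3\eta_1\eta_2+\eta_2^2)/c}$. Started in $B$, the process is outside $B$ at time one. We claim that, for all $\q\in B$ and $c>0$,
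\begin{equation}
\label{eq:rep}
\begin{aligned}
w(\q)&=-\int_0^1\!\!\int_{\R^2}2r\,g_c(\eta)\,(\cK_cw)(\q_{r,\eta})\,\d\eta\,\d r,\\
w_z(\q)&=\int_0^1\!\!\int_{\R^2}2\,(\partial_{\eta_1}g_c+\partial_{\eta_2}g_c)(\eta)\,(\cK_cw)(\q_{r,\eta})\,\d\eta\,\d r.
\end{aligned}
\end{equation}
For smooth $w$, the first line is Dynkin's formula. The second follows by differentiating it and integrating by parts, because $r\,\partial_z\q_{r,\eta}=(\partial_{\eta_1}+\partial_{\eta_2})\q_{r,\eta}$. The general case follows by mollification: the mollifications of $w_\tau,w_u,w_{zz}$ converge boundedly a.e., and $(r,\eta)\mapsto\q_{r,\eta}$ is a diffeomorphism onto its image for $r>0$.

\emph{Step 3: freezing.} Call $k(\q,r,\eta)$ a \emph{regular kernel} if it is smooth on $\overline B\times[0,1]\times\R^2$ and if it and each of its derivatives decay faster than any power of $|\eta|$, uniformly in $(\q,r)$. Set
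\begin{equation}
\label{eq:T}
T_kf(\q):=\int_0^1\!\!\int_{\R^2}k(\q,r,\eta)\,f(\q_{r,\eta})\,\d\eta\,\d r,\qquad\q\in B.
\end{equation}
Choose $c=a(\q)$ in \eqref{eq:rep}. Each line then integrates a regular kernel $k$ against
$$(\cK_cw)(\q_{r,\eta})=(\cK w)(\q_{r,\eta})-\frac{a(\q_{r,\eta})-a(\q)}{r}\ \partial_{\eta_2}\big[w_z(\q_{r,\eta})\big].$$
Since $\q_{0,\eta}=\q$, the quotient is smooth up to $r=0$, with derivatives of polynomial growth in $\eta$. So $\tilde k:=\partial_{\eta_2}\big[k\,(a(\q_{r,\eta})-a(\q))/r\big]$ is again a regular kernel. Integrating by parts in $\eta_2$, we find that each of $w$ and $w_z$ has on $B$ the form
$$T_k(\cK w)+T_{\tilde k}(w_z).$$
By Lemma \ref{lem:T}, both operators map $C^\theta$ boundedly into $C^{\theta'}$.
\end{proof}

We are ready for the main result.

\begin{theorem}
\label{thm:main}
Under Assumption \ref{ass}, for every $\lambda>0$:
\begin{itemize}
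\item[(i)] $V$ and $V_z$ belong to $C^1(\cO)$, and $V$ is a classical solution of \eqref{eq:HJB}. If in addition $C^\star$ has a locally Lipschitz gradient on $(0,1)\times\mathcal I\times\R$, then $V\in C^2(\cO)$.
\item[(ii)] Let $\widehat\xi$ be a Borel function on $\cO$ such that\footnote{Formula (3.5) of \cite{FF} has a minus sign in front of $b$. This is a misprint, as formulas (3.2) and (4.3) there show. If $b$ is continuous in $\xi$, the smallest minimizer is a Borel choice of $\widehat\xi$.}
\begin{equation}
\label{eq:feedback}
\widehat\xi(x,y,z)\in\argmin_{\xi\in[0,L]}\big(C(y,\xi)+b(z,\xi)V_z(x,y,z)\big).
\end{equation}
If system \eqref{eq:state} with $\xi_t=\widehat\xi(\mathbf Q_t)$ has a strong solution $\mathbf Q^\star=(S^\star,I^\star,\beta^\star)$ starting at $\q$, then $\xi^\star_t:=\widehat\xi(\mathbf Q^\star_t)$ is optimal:
$$V(\q)=\E\bigg[\int_0^\infty e^{-\lambda t}C(I^\star_t,\xi^\star_t)\,\d t\bigg].$$
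\end{itemize}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} Put $\theta_i:=\frac12+\frac{5i}{16}$ for $0\le i\le5$. None of these numbers is an integer, and $\frac5{16}<\frac13$. By Propositions \ref{prop:Lip} and \ref{prop:Vz}, $V,V_z\in C^{\theta_0}_\loc$. Suppose that $V,V_z\in C^{\theta_i}_\loc$ with $\theta_i<1$. As $C^\star$ is locally Lipschitz, the function $F$ in \eqref{eq:ae} is in $C^{\theta_i}_\loc$, and Proposition \ref{prop:gain} gives $V,V_z\in C^{\theta_{i+1}}_\loc$. After two steps we reach $\theta_2=\frac98>1$. Both sides of \eqref{eq:ae} are then continuous, so \eqref{eq:HJB} holds at every point.

If $C^\star$ has a locally Lipschitz gradient, the same step is valid whenever $\theta_i<2$, and we reach $\theta_5=\frac{33}{16}>2$.

\emph{Proof of (ii).} Let $\rho_n\uparrow\infty$ be bounded stopping times such that $\mathbf Q^\star$ stays in a compact subset of $\cO$ up to $\rho_n$. Since $S^\star$ and $I^\star$ have finite variation, It\^o's formula requires only the continuity of $V_x,V_y,V_z,V_{zz}$. With \eqref{eq:HJB} and \eqref{eq:feedback} it gives
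$$V(\q)=\E\bigg[\int_0^{\rho_n}e^{-\lambda t}C(I^\star_t,\xi^\star_t)\,\d t+e^{-\lambda\rho_n}V(\mathbf Q^\star_{\rho_n})\bigg].$$
As $C$ and $V$ are bounded, we may let $n\to\infty$. Since $\xi^\star\in\mathcal A$, it is optimal.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Two Case Studies}
\label{sec:cases}

This section, which is not used in the proof above, examines the additional hypothesis in Theorem \ref{thm:main}-(i).

\subsection{Quadratic Costs}

In \cite[Section 4]{FF} the data are $b(z,\xi)=\vartheta(\widehat\beta(L-\xi)-z)$ and $C(y,\xi)=(y/\bar y)^2+\frac12\xi^2$, for positive constants $\vartheta,\widehat\beta,\bar y$. Then
$$C^\star(y,z,p)=(y/\bar y)^2+\vartheta(\widehat\beta L-z)p+\min_{\xi\in[0,L]}\big(\tfrac12\xi^2-\vartheta\widehat\beta p\,\xi\big).$$
The last term has the Lipschitz derivative $-\vartheta\widehat\beta\min\{(\vartheta\widehat\beta p)^+,L\}$. Hence $V\in C^2(\cO)$, as claimed in \cite{FF}.

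\subsection{Linear Costs}

For $L\in[0,1]$ and $\kappa>0$, consider
\begin{equation}
\label{eq:ex}
\mathcal I=(0,1),\qquad\sigma(z)=z(1-z),\qquad b(z,\xi)=-\xi\,z(1-z),\qquad C(y,\xi)=y+\kappa\xi.
\end{equation}
The process $\log\frac{\beta_t}{1-\beta_t}$ has bounded drift and unit volatility, so $\beta$ stays in $\mathcal I$. Moreover, $b$ and $\sigma$ are polynomials, and $C$ is linear and increasing. These data therefore satisfy Assumptions 2.1 and 2.4 of \cite{FF} in full. The Hamiltonian $C^\star(y,z,p)=y-L(\sigma(z)p-\kappa)^+$ has a kink when $L>0$.

\begin{proposition}
\label{prop:counter}
For every $\alpha>0$ and every sufficiently large $\lambda$, there exist $\kappa>0$ and $L\in(0,1]$ such that the value function for the data \eqref{eq:ex} is not in $C^2(\cO)$.
\end{proposition}

\begin{proof}
We locate a point at which a lockdown region appears as $y$ increases, and show that $V$ is not $C^2$ near it. Write $V^L$ for the value function, and note that $V^0$ does not depend on $\kappa$. We evaluate all functions at $x=\frac12$, omit this variable, and set
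$$\psi^L(y,z):=\sigma(z)V^L_z(y,z),\qquad m^L(y):=\sup_{z\in(0,1)}\psi^L(y,z),\qquad0<y<\tfrac12.$$

\emph{Step 1.} We find $\kappa>0$, $L>0$ and $(y_0,z_0)$ such that
\begin{equation}
\label{eq:tip}
\psi^L(y_0,z_0)=m^L(y_0)=\kappa,\qquad\psi^L_y(y_0,z_0)>0.
\end{equation}
For two states with the same control, started at $(\x,z)$ and $(\x,z')$, Gronwall's lemma gives $\E|\mathbf Q_t-\mathbf Q'_t|\le e^{K_1t}|z-z'|$, with $K_1$ depending only on $\alpha$. By \eqref{eq:SI}, $\E|I_t-I'_t|\le2yte^{(1+K_1)t}|z-z'|$. Fix $\lambda>1+K_1$. Then, uniformly in $L$ and $\kappa$,
\begin{equation}
\label{eq:psi}
|\psi^L(y,z)|\le Ky\,z(1-z).
\end{equation}
So $m^L$ is continuous and, where it is positive, its maximizers exist and stay locally in a compact subset of $(0,1)$.

By \eqref{eq:SI}, $V^0>y/(\lambda+\alpha)$. Also $V^0\to y/(\lambda+\alpha)$ as $z\downarrow0$, because $\E\beta_t=z$ when $L=0$. Hence $m^0$ is positive, and thus locally Lipschitz. By \eqref{eq:psi} it tends to zero as $y\downarrow0$, so $(m^0)'(y_*)>0$ for some $y_*$. Set $\kappa:=m^0(y_*)$. If $z_*$ is any maximizer of $\psi^0(y_*,\cdot)$, then $m^0-\psi^0(\cdot,z_*)$ is minimal at $y_*$, so that $\psi^0_y(y_*,z_*)=(m^0)'(y_*)>0$.

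Now let $L\downarrow0$. The drift and the cost change by $O(L)$, so $V^L\to V^0$ pointwise. The local $C^{9/8}$ bounds on $V$ and $V_z$ obtained in Section \ref{sec:main} depend on the data only through $\alpha,\lambda,\sigma,K_0$, and here we may take $K_0=1+\kappa$. By the Arzel\`a-Ascoli theorem, $\psi^L\to\psi^0$ in $C^1_\loc$, and by \eqref{eq:psi}, $m^L\to m^0$ locally uniformly. Since $m^0-\kappa$ changes sign at $y_*$, there are points $y_L\to y_*$ with $m^L(y_L)=\kappa$. Along a subsequence, maximizers $z_L$ of $\psi^L(y_L,\cdot)$ converge to a maximizer $z_*$ of $\psi^0(y_*,\cdot)$. Then $\psi^L_y(y_L,z_L)\to\psi^0_y(y_*,z_*)>0$, which gives \eqref{eq:tip} for some $L>0$.

\emph{Step 2.} Fix this $L$, drop it from the notation, and suppose that $V\in C^2(\cO)$. Equation \eqref{eq:HJB} reads
\begin{equation}
\label{eq:kink}
V_{zz}=G+\frac{2L}{\sigma^2}(\psi-\kappa)^+,\qquad G:=\frac2{\sigma^2}\big(\lambda V-y-xyz(V_y-V_x)+\alpha yV_y\big)\in C^1.
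\end{equation}
On the line $y=y_0$ we have $V_{zz}=G$, so $\psi(y_0,\cdot)$ is $C^2$. Thus $0\le\kappa-\psi(y_0,z)\le M(z-z_0)^2$ near $z_0$, for some $M>0$. Put $c:=\psi_y(y_0,z_0)$ and $h:=4M\rho^2/c$, and let $\rho\downarrow0$. All estimates below are uniform for $|z-z_0|\le\rho$. Since $\psi(y_0\pm h,z)=\psi(y_0,z)\pm ch+o(h)$, for small $\rho$ we have
$$\psi(y_0+h,z)\ge\kappa+\tfrac12ch,\qquad\psi(y_0,z)\le\kappa,\qquad\psi(y_0-h,z)\le\kappa.$$
Let $\Delta(z):=V(y_0+h,z)-2V(y_0,z)+V(y_0-h,z)$. The same second difference of $G$ is $o(h)$, and $\sigma\le1$. So \eqref{eq:kink} gives $\Delta''(z)\ge Lch+o(h)$, whence
$$\Delta(z_0+\rho)-2\Delta(z_0)+\Delta(z_0-\rho)\ge\big(Lc+o(1)\big)h\rho^2=\Big(\frac{Lc^2}{4M}+o(1)\Big)h^2.$$
But the continuity of $V_{yy}$ gives $\Delta(z)=h^2V_{yy}(y_0,z_0)+o(h^2)$, so the left-hand side is $o(h^2)$. This is a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

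\section{Conclusions}
\label{sec:concl}

When time is measured by recoveries, $-\log S$ is the integral of the transmission rate. This makes the HJB equation of \cite{FF} a semilinear Kolmogorov equation, and one Gaussian formula supplies the derivatives needed for a classical solution and for the verification argument. The second derivatives in the susceptible and infected fractions depend on the Hamiltonian. They exist and are continuous for the quadratic costs of \cite{FF}, but this can fail for linear costs, at a point where a lockdown region first appears.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix

\section{Technical results}
\label{sec:app}

\begin{lemma}
\label{lem:flow}
For each compact subset of $\cO$ there is a constant $K$, depending otherwise only on $\alpha$ and $K_0$, such that $\E|D_{\x}I_t|\le e^{K(1+t)^{3/4}}$ for all initial points in that set, all $\xi\in\mathcal A$ and all $t\geq0$.
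\end{lemma}

\begin{proof}
Fix a path of $\beta$, and let $X$ and $Y$ be the derivatives of $\log S$ and $\log I$ with respect to one of $x,y$. Then $\dot X=-\beta IY$ and $\dot Y=\beta SX$. Fix $t$, and put $T:=1+t$ and $\varepsilon:=T^{-3/4}$. As $S$ decreases, $N:=\sqrt S\,|X|+\varepsilon|Y|$ satisfies
$$\dot N\le\big(\varepsilon^{-1}\beta I\sqrt S+\varepsilon\beta\sqrt S\big)N\quad\text{a.e.},\qquad N_0\le x^{-1/2}+y^{-1}.$$
From \eqref{eq:state}, \eqref{eq:SI} and $I_t\le1$ we get
$$\int_0^t\beta_sI_s\sqrt{S_s}\,\d s=2\big(\sqrt x-\sqrt{S_t}\big)\le2,\qquad\int_0^t\beta_sS_s\,\d s\le\alpha t+\log\frac1y.$$
Since $\sqrt S\le T^{1/2}S+T^{-1/2}$, Gronwall's lemma bounds the derivative $I_tY_t$ of $I_t$ by
$$|I_tY_t|\le T^{3/4}N_t\le\exp\Big(KT^{3/4}+T^{-5/4}\int_0^t\beta_s\,\d s\Big).$$
Finally, $\int_0^t\beta_s\,\d s\le zt+K_0t^2+Z$, where $Z:=\int_0^t(t-s)\sigma(\beta_s)\,\d W_s$. The integrand of $Z$ is bounded by $K_0T$, so $\E\exp(T^{-5/4}Z)\le\exp(K_0^2T^{1/2})$. The claim follows.
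\end{proof}

\begin{lemma}
\label{lem:T}
Let $B\subset\R^3$ be an open ball of diameter less than one, let $k$ be a regular kernel, and let $0<\theta<\theta'<\theta+\frac13$, with $\theta,\theta'$ not integers. Then the operator \eqref{eq:T} satisfies $\|T_kf\|_{\theta'}\le K\|f\|_\theta$ on $B$, for all $f\in C^\theta(\R^3)$ with compact support in $B$.
\end{lemma}

\begin{proof}
Choose $\phi\in C_c^\infty((\frac12,2))$ with $\sum_{j\ge0}\phi(2^jr)=1$ for $0<r\le1$. Then $T_kf=\sum_{j\ge0}f_j$, where $f_j$ is given by \eqref{eq:T} with the kernel $\phi(2^jr)k$. We estimate $f_j$ in two ways.

First, by \eqref{eq:qr}, the map $\q\mapsto\q_{r,\eta}$ is affine with uniformly bounded linear part, so composition with it is uniformly bounded on $C^\theta$. As $r$ ranges over an interval of length at most $2^{1-j}$,
\begin{equation}
\label{eq:low}
\|f_j\|_\theta\le K2^{-j}\|f\|_\theta.
\end{equation}

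Second, the substitution $\q'=(\tau',u',z')=\q_{r,\eta}$ has Jacobian $2r^5$ and gives
$$f_j(\q)=\int_{B\cap\{\tau'>\tau\}}\frac{\phi(2^jr)\,k(\q,r,\eta)}{2r^5}\,f(\q')\,\d\q',$$
where $r=\sqrt{\tau'-\tau}<1$, $\eta_1=(u'-u-r^2z)/r^3$ and $\eta_2=(z'-z)/r$. The fraction vanishes for small $r$ and is smooth in $\q$. At fixed $\q'$, differentiation in $\tau$, $u$ and $z$ acts on functions of $(\q,r,\eta)$ as
$$\partial_\tau-\frac{1}{2r}\partial_r+\Big(\frac z{r^3}+\frac{3\eta_1}{2r^2}\Big)\partial_{\eta_1}+\frac{\eta_2}{2r^2}\partial_{\eta_2},\qquad\partial_u-\frac1{r^3}\partial_{\eta_1},\qquad\partial_z-\frac1r(\partial_{\eta_1}+\partial_{\eta_2}).$$
Each is $r^{-3}$ times a combination of $\partial_\q$, $r\partial_r$ and $\partial_\eta$ with polynomial coefficients, and $(r\partial_r)^l\phi(2^jr)$ is bounded uniformly in $j$ for each $l$. So, for any integer $m$, the $\q$-derivatives of the fraction up to order $m$ are bounded by $Kr^{-5-3m}(1+|\eta|)^{-3}$, and vanish unless $2^{-j-1}<r<2^{1-j}$. Undoing the substitution,
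\begin{equation}
\label{eq:high}
\|f_j\|_m\le K2^{-j}\,2^{3mj}\sup|f|.
\end{equation}

For $m>\theta'$, (F3), \eqref{eq:low} and \eqref{eq:high} give $\|f_j\|_{\theta'}\le K2^{-j(1-3m\mu)}\|f\|_\theta$, with $\mu=\frac{\theta'-\theta}{m-\theta}$. As $m\to\infty$, we have $3m\mu\to3(\theta'-\theta)<1$. Fix $m$ with $3m\mu<1$ and sum over $j$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
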